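# Bellman Value Decomposition by Scheduling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks in safe control often combine one-time goals, recurring goals and constraints. Sharpless, So, Hirsch, Herbert and Fan showed that the optimal robustness Value of such a task decomposes into a graph of Avoid, Reach-Avoid and Reach-Avoid-Loop Values. Their proof rewrites the formula into nested Untils and then applies a set of algebraic rules. We give a direct proof that needs neither step. **Once completion times are treated as decision variables, the decomposition is a reordering of suprema.** The proof takes about a page, holds on any state space, and identifies the loop Value as the greatest solution of its equations. One accompanying claim, that a particular discounted loop equation recovers the Value in the limit, is false. We give a one-state counterexample and prove a two-discount replacement with an explicit error bound.

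## I. Introduction and Related Work

Temporal logic (TL) scores a trajectory by its robustness, a nested maximum and minimum of predicate values [5]. For a single Always or Until, the best achievable score is an Avoid or Reach-Avoid Value from Hamilton–Jacobi reachability [6], and discounted Bellman equations make it learnable [7, 8].

The main theorem of Sharpless et al. [1] reduces a much larger class of tasks to these Values. It is stated there for one-time goals (Thm. 2), recurring goals (Thm. 3), and their combination (Thm. 5). We prove all three from the definitions.

**Value Decomposition.** The two-objective cases first appeared in [2]. The general proof in [1] has three layers:

- five logical rewriting lemmas and a corollary, proved by double entailment and induction;
- four rules for moving the Value through a formula;
- a further appendix showing that the circular loop equations can be solved by iteration.

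The policy construction of So et al. [3] imports the rewriting lemmas from [1]. Hirsch et al. [4] prove an any-order decomposition for continuous-time, finite-horizon games, where recurrence does not arise.

We keep three ingredients found in [1]: splitting a trajectory into a prefix and a tail, the limsup formula for recurrence, and looking at the earliest completion time, which [1] does for two Untils. The simplification is to optimize over all completion times and the trajectory jointly. This removes the induction, the case analysis and the intermediate formulas.

**Subset Recursions and Fixed Points.** Recursing over the set of unfinished goals is the Bellman–Held–Karp method [9, 10]. Describing recurrence by a greatest fixed point is classical for Boolean specifications [11, 12], and our concatenation argument is the standard one from that setting.

**Discounting for Recurrence.** De Alfaro et al. [13] discount nested fixed points with separate factors. Bozkurt et al. [14] use two factors, tending to one at different rates, for Büchi objectives in Markov decision processes. Our replacement loop equation adapts their idea to robustness scores.

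## II. Contributions

1. We prove the decomposition theorem of [1] directly, without its finite-state assumption (Theorems 1 and 2).
2. We show that the loop Value is the greatest solution of the loop equations. Convergence of finite recurrence on finite state spaces then takes a few lines (Corollary 1).
3. We show that the limit asserted in [1, Thm. 4] is false (Proposition 1), and give a contraction with the intended limit (Theorem 3). The decomposition does not depend on this part.

## III. Preliminaries

Consider a system $x_{t+1}=f(x_t,a_t)$ with state set $\mathcal X$ and a nonempty action set. We assume $\mathcal X$ finite only where stated. A *trajectory* $\xi=(x_0,x_1,\dots)$ is an infinite state sequence generated by some actions, and a *path* is a finite one. The tail of $\xi$ at time $t$ is $\xi^t=(x_t,x_{t+1},\dots)$. Any path can be continued by any trajectory from its last state.

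We identify a formula with its robustness score, and write $\wedge$ for minimum and $\vee$ for maximum. A *state predicate* is a bounded function $h:\mathcal X\to\mathbb R$, which scores $\xi$ by $h(x_0)$. The predicate $\top$ is a constant above all the others. Along a path or trajectory, let

$$h[s,t]:=\min_{s\le u\le t}h(x_u).$$

**Definition 1.** The temporal operators are

$$(\varphi\,\mathsf U\,\psi)(\xi)=\sup_{t\ge0}\Big(\psi(\xi^t)\wedge\min_{s\le t}\varphi(\xi^s)\Big),\qquad (\mathsf G\varphi)(\xi)=\inf_{t\ge0}\varphi(\xi^t),$$

together with $(\mathsf X\varphi)(\xi)=\varphi(\xi^1)$ and $\mathsf F\varphi=\top\,\mathsf U\,\varphi$.

As in the theorems of [1], Until includes the arrival time. Appendix B covers the other convention.

## IV. Problem Formulation

**Definition 2.** The *Value* $V[\varphi](x)$ is the supremum of $\varphi(\xi)$ over trajectories from $x$.

For finite $\mathcal X$, every score takes finitely many values. All suprema are then attained, and $V$ is the $V^*$ of [1].

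The Avoid Value is $V[\mathsf Gh]$. The Reach-Avoid Value is a supremum over paths from $x$:

$$\mathcal{RA}(h,r)(x):=V[h\,\mathsf U\,r](x)=\sup_{x=x_0,\dots,x_t}\ h[0,t]\wedge r(x_t).\tag{1}$$

For $W:\mathcal X\to[-\infty,\infty]$, put $W^+(x):=\sup_aW(f(x,a))$. Extending the path by one step gives

$$\mathcal{RA}(h,r\wedge W^+)(x)=\sup_{x=x_0,\dots,x_{t+1}}h[0,t]\wedge r(x_t)\wedge W(x_{t+1}),\tag{2}$$

which is also $V[h\,\mathsf U\,(r\wedge\mathsf XW)](x)$.

Fix disjoint finite sets $\mathcal I$ of one-time goals and $\mathcal J=\{1,\dots,N\}$ of recurring goals. Either may be empty, and indices in $\mathcal J$ are taken modulo $N$. Given state predicates $q,q_k,r_k$ and a set $S\subseteq\mathcal I$, define

$$g:=\mathsf Gq\wedge\mathsf G\bigwedge_{j\in\mathcal J}(q_j\,\mathsf U\,r_j),\qquad p_S:=g\wedge\bigwedge_{i\in S}(q_i\,\mathsf U\,r_i),\qquad V_S:=V[p_S].$$

We want to decompose $V_{\mathcal I}$. The permanent constraint, and the constraint in force while the goals in $S$ are pending, are

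$$c:=q\wedge\bigwedge_{j\in\mathcal J}q_j,\qquad c_S:=c\wedge\bigwedge_{i\in S}q_i.$$

## V. Shared versus Independent Choices

In general $V[\varphi\wedge\psi]$ is smaller than $V[\varphi]\wedge V[\psi]$, because the two formulas must share a trajectory. They need not share a completion time, however. For independent choices and finite $S$,

$$\min_{k\in S}\ \sup_{\tau}\,b_k(\tau)=\sup_{(\tau_k)_{k\in S}}\ \min_{k\in S}\,b_k(\tau_k).\tag{3}$$

Indeed, each side exceeds a number $\lambda$ exactly when every $k$ has some $\tau_k$ with $b_k(\tau_k)>\lambda$. In particular, a minimum with a constant commutes with a supremum. Our only other tool is that suprema may be taken in any order.

## VI. Results

### A. The Permanent Part of the Task

We first compute the score of $g$.

**Lemma 1.** *For every trajectory,*

$$g(\xi)=\inf_t c(x_t)\ \wedge\ \bigwedge_{j\in\mathcal J}\limsup_{t\to\infty}r_j(x_t).$$

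*Consequently, for every $t$,*

$$g(\xi)=c[0,t]\wedge g(\xi^t)=c[0,t]\wedge g(\xi^{t+1}).\tag{4}$$

*Proof.* Since $\mathsf G$ distributes over $\wedge$, it suffices to compute $\mathsf G(q_j\,\mathsf U\,r_j)$. From $\inf_sq_j(x_s)\le q_j[t,\tau]\le q_j(x_t)$ we get

$$\inf_sq_j(x_s)\wedge\sup_{\tau\ge t}r_j(x_\tau)\ \le\ (q_j\,\mathsf U\,r_j)(\xi^t)\ \le\ q_j(x_t)\wedge\sup_{\tau\ge t}r_j(x_\tau).$$

The two outer terms have the same infimum over $t$, namely $\inf_t q_j(x_t)\wedge\limsup_t r_j(x_t)$. Equation (4) follows because a limsup ignores any finite prefix. ∎

### B. Multi-Reach-Avoid Decomposition

**Theorem 1.** *For every nonempty $S\subseteq\mathcal I$,*

$$V_S=\mathcal{RA}\Big(c_S,\ \bigvee_{i\in S}\big(r_i\wedge V_{S\setminus\{i\}}\big)\Big).$$

*Proof.* A *plan* for $S$ is a trajectory $\xi$ together with a completion time $\tau_k\ge0$ for each $k\in S$. Its score is

$$\sigma_S(\xi,\tau):=g(\xi)\wedge\bigwedge_{k\in S}\big(q_k[0,\tau_k]\wedge r_k(x_{\tau_k})\big).$$

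By (3), $V_S(x)$ is the supremum of the scores of plans from $x$.

Cut a plan at an earliest completion time $t=\tau_i$. What remains is a plan $(\xi^t,\tau')$ for $S\setminus\{i\}$, with $\tau'_k=\tau_k-t$. By (4) and $q_k[0,\tau_k]=q_k[0,t]\wedge q_k[t,\tau_k]$,

$$\sigma_S(\xi,\tau)=c_S[0,t]\wedge r_i(x_t)\wedge\sigma_{S\setminus\{i\}}(\xi^t,\tau').$$

Conversely, any path $x_0,\dots,x_t$, any $i\in S$, and any plan for $S\setminus\{i\}$ from $x_t$ join into a plan for $S$ with this cut.

Take the supremum over the remaining plan, then over $i$, then over the path:

$$V_S(x)=\sup_{x=x_0,\dots,x_t}\ c_S[0,t]\wedge\bigvee_{i\in S}\big(r_i(x_t)\wedge V_{S\setminus\{i\}}(x_t)\big).$$

By (1), this is the claim. ∎

Simultaneous completions need no separate treatment, since $\tau'_k=0$ is allowed. The proof uses nothing about $g$ except (4), so it handles tasks with and without recurring goals at once.

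### C. Recurrent Reach-Avoid Decomposition

Theorem 1 reduces every $V_S$ to $V_\emptyset=V[g]$. If $N=0$, this is the Avoid Value $V[\mathsf Gq]$. Otherwise we need a loop.

**Definition 3.** For $N\ge1$ and a tuple $W=(W_1,\dots,W_N)$ of functions $\mathcal X\to[-\infty,\infty]$, let

$$(\mathcal TW)_j:=\mathcal{RA}\big(c,\ r_j\wedge W_{j+1}^+\big).$$

The *loop equations* are $W=\mathcal TW$.

**Theorem 2.** *The tuple $(V_\emptyset,\dots,V_\emptyset)$ is the greatest solution of the loop equations. More precisely:*

*(a) $V_\emptyset=\mathcal{RA}(c,\ r_j\wedge V_\emptyset^+)$ for every $j\in\mathcal J$.*

*(b) If $W\le\mathcal TW$, then $W_j\le V_\emptyset$ for every $j\in\mathcal J$.*

*Proof.* (a) Lemma 1 gives $g(\xi)\le\sup_tr_j(x_t)$. Together with (4), this yields

$$g(\xi)=\sup_t\ r_j(x_t)\wedge g(\xi)=\sup_t\ c[0,t]\wedge r_j(x_t)\wedge g(\xi^{t+1}).$$

Take the supremum over trajectories from $x$, optimizing the tail $\xi^{t+1}$ first. This replaces $g(\xi^{t+1})$ by $V_\emptyset(x_{t+1})$, and (2) gives the claim.

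(b) Let $\lambda<W_j(x)$. By (2), some path $x=x_0,\dots,x_{t+1}$ has

$$c[0,t]>\lambda,\qquad r_j(x_t)>\lambda,\qquad W_{j+1}(x_{t+1})>\lambda.$$

The last inequality lets us repeat from $x_{t+1}$, with index $j+1$ and the same $\lambda$. Each path takes at least one step, so the paths concatenate to a trajectory. On it, $c>\lambda$ always, and $r_k>\lambda$ infinitely often for each $k\in\mathcal J$. Lemma 1 gives $V_\emptyset(x)\ge\lambda$. ∎

This completes the proof of the decomposition. The order of the loop is irrelevant, since $V_\emptyset$ does not depend on it.

**Remark 1.** In [1], loop formulas are introduced by the circular equations $p^\ell_j=c\,\mathsf U\,(r_j\wedge\mathsf Xp^\ell_{j+1})$. We read these as defining their greatest solution, since the least is identically $-\infty$. Apply Theorem 2 to the uncontrolled system whose states are trajectories and whose dynamics is $\xi\mapsto\xi^1$. There $V[\varphi]=\varphi$, and the loop equations are exactly these circular equations. Hence $p_j^\ell=g$, and in the original system $V[p_j^\ell]=V_\emptyset$ for every $j$.

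**Corollary 1.** *Let $\mathcal X$ be finite, $W^0\equiv+\infty$, and $W^{m+1}=\mathcal TW^m$. Then $W^m_j=V_\emptyset$ for all $j$ and all sufficiently large $m$.*

*Proof.* The map $\mathcal T$ is monotone, so the sequence is nonincreasing, and by Theorem 2(a) it stays at or above $V_\emptyset$. Its entries lie in the finite set consisting of $+\infty$ and the values of $c,r_1,\dots,r_N$. It therefore stops at a fixed point, which is at most $V_\emptyset$ by Theorem 2(b). ∎

### D. Discounting the Loop

For learning, one wants a contraction whose fixed point approximates $V_\emptyset$. The operator proposed in [1] is

$$W_j\ \mapsto\ (1-\gamma)(r_j\wedge c)+\gamma\Big(c\wedge\big((r_j\wedge W_{j+1}^+)\vee W_j^+\big)\Big).\tag{5}$$

It is a $\gamma$-contraction in the supremum norm, because $\wedge$, $\vee$ and $W\mapsto W^+$ are nonexpansive. Theorem 4 of [1] further asserts that every component of its fixed point tends to $V_\emptyset$ as $\gamma\to1$. This assertion is false.

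**Proposition 1.** *The limit of the fixed point of (5) can be positive for an infeasible task, and negative for a feasible one.*

*Proof.* Take $c\equiv1$ in both examples.

First take a single state, $N=2$, $r_1=1$ and $r_2=-1$. Then $V_\emptyset=-1$. Substitution shows that $(W_1,W_2)=(1,-1)$ is the fixed point of (5) for every $\gamma$.

Next take an uncontrolled cycle of three states, $N=1$, and let $r_1$ have values $1,-1,-1$. Then $V_\emptyset\equiv1$. On functions $W\le1$, (5) reduces to $W\mapsto(1-\gamma)r_1+\gamma W^+$. Its fixed point is the discounted average of $r_1$, which tends to $-1/3$. ∎

In the first example the limit does not solve the loop equations. In the second it solves them, but is not the greatest solution.

Following [13, 14], we repair the operator by discounting waiting and switching differently. Rescale the predicates so that $c$ and the $r_j$ take values in $[0,1]$. An increasing affine rescaling commutes with all scores and Values.

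**Definition 4.** For $0<\beta\le\gamma<1$ and $W\in[0,1]^{\mathcal X\times\mathcal J}$, let

$$(\mathcal BW)_j:=c\wedge\Big(\big(r_j\wedge(1-\beta+\beta W_{j+1}^+)\big)\ \vee\ \gamma W_j^+\Big).$$

**Theorem 3.** *Let $|\mathcal X|=n<\infty$. Then $\mathcal B$ is a $\gamma$-contraction, and its unique fixed point satisfies, for every $j$,*

$$V_\emptyset-n\,\frac{1-\gamma}{1-\beta}\ \le\ W_j\ \le\ V_\emptyset+nN(1-\beta).$$

*In particular, $\beta=1-\varepsilon$ and $\gamma=1-\varepsilon^2$ give $\|W_j-V_\emptyset\|_\infty\le nN\varepsilon$.*

The proof is in Appendix C.

### E. General Decomposition

Theorems 1 and 2 express $V_{\mathcal I}$ through $2^{|\mathcal I|}-1$ Reach-Avoid nodes. Below them lies either one Avoid node or a loop of $N$ nodes. By (1), $\mathcal{RA}$ is nonexpansive in its target, so an error at the loop does not grow as it passes up the graph.

| Statement in [1] | Treatment here |
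|---|---|
| Thm. 2 (one-time goals) | Theorem 1 with $N=0$ |
| Lemma 1 and Thm. 3 (recurring goals) | Theorem 2 with $q=\top$, equation (2), and Remark 1 |
| Thm. 5 (both kinds) | Theorem 1, with $\tilde q=c_S$, and Theorem 2 |
| Limit of finite recurrence, finite $\mathcal X$ | Corollary 1 |
| Thm. 4 (discounted loop) | Contraction holds; the limit is false and is replaced by Theorem 3 |
| Thm. 1 (algebraic rules) | Not needed; proved in Appendix A, with a necessary restriction on the Until rule |

## VII. Discussion and Limitations

*1. Infinite State Spaces:* Theorems 1 and 2 need no finiteness, but Corollary 1 does. Contrary to a lemma in the fixed-point appendix of [1], finitely many actions are not enough. Take states $s_0,s_1,\dots$, none of them targets. From $s_k$, allow a move to $s_{k+1}$, or into a corridor of $k$ target states that ends in an absorbing non-target state. From $s_0$ the target can be visited any finite number of times, but not infinitely often.

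*2. One Player:* The proofs reorder suprema that all belong to the controller. They do not cover adversarial or stochastic dynamics. See [4] for the adversarial case.

*3. Learning:* Proposition 1 concerns the stated convergence guarantee, and does not contradict the experiments in [1]. We have not tested the operator $\mathcal B$ with function approximation.

## VIII. Conclusion

The Value decomposition of [1] follows from cutting a plan at its first completion time and reordering suprema. Concatenating paths identifies the loop Value as the greatest solution of its equations. On finite state spaces, two discount factors recover that solution in the limit.

## Appendix

### A. The Algebraic Rules

The rules of [1, Thm. 1] are not used above. We record them for completeness.

1. For a state predicate $h$, $V[h\,\mathsf U\,\psi]=\mathcal{RA}(h,V[\psi])$. Optimize the tail at the arrival time first.
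2. $V[\varphi\vee\psi]=V[\varphi]\vee V[\psi]$, since suprema commute.
3. If $\varphi$ is constant on trajectories from $x$, then $V[\varphi\wedge\psi](x)=V[\varphi](x)\wedge V[\psi](x)$, by (3).
4. $V[\mathsf X\varphi]=V[\varphi]^+$. Optimize the tail at time one first.

The first rule is stated in [1] for an arbitrary left operand, although the decomposition there uses it only for state predicates. The general form fails. Let a state $x$ either stay put or move to an absorbing state $y$, with $h(x)=r(y)=1$ and $h(y)=r(x)=-1$. Then $(\mathsf Gh)\,\mathsf U\,(\mathsf Fr)$ has Value $-1$ at $x$. Replacing $\mathsf Fr$ by $V[\mathsf Fr]\equiv1$ raises the Value to $1$.

### B. The Half-Open Until

Both [3] and parts of the appendix of [1] use

$$(h\,\mathsf U^\circ r)(\xi)=\sup_t\Big(r(x_t)\wedge\min_{s<t}h(x_s)\Big).$$

This equals $\big((h\vee r)\,\mathsf U\,r\big)(\xi)$. The inequality $\le$ holds term by term. Conversely, suppose the latter score exceeds $\lambda$, and take the first $t$ with $r(x_t)>\lambda$. At all earlier times $h\vee r>\lambda$, and hence $h>\lambda$. So the former score also exceeds $\lambda$.

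Theorems 1–3 therefore apply under this convention, after replacing each $q_k$ by $q_k\vee r_k$.

### C. Proof of Theorem 3

The operator $\mathcal B$ maps $[0,1]^{\mathcal X\times\mathcal J}$ into itself. It is a $\gamma$-contraction because $\beta\le\gamma$ and $\wedge$, $\vee$, $W\mapsto W^+$ are nonexpansive. Let $W$ be its fixed point, and fix $x$ and $j$.

*1. Upper bound.* At each pair $(y,k)\in\mathcal X\times\mathcal J$, choose the larger branch of the maximum in Definition 4, and a successor $y'$ that attains it. We always have $W_k(y)\le c(y)$, and the chosen move is one of two kinds:

- a *switch* to $(y',k+1)$, with $W_k(y)\le r_k(y)$ and $W_k(y)\le1-\beta+W_{k+1}(y')$;
- a *wait* to $(y',k)$, with $W_k(y)\le\gamma W_k(y')$.

Follow these moves from $(x,j)$. Each move lowers $W$ by at most $1-\beta$, and each visited pair is first reached in fewer than $nN$ moves. So at every visited pair,

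$$W\ge\lambda:=W_j(x)-nN(1-\beta).$$

The walk ends in a cycle. If the cycle contains a switch, then it contains a switch from every index. The resulting trajectory has $c\ge\lambda$ always and each $r_k\ge\lambda$ infinitely often, so $V_\emptyset(x)\ge\lambda$ by Lemma 1.

If the cycle consists only of waits, each value $w$ on it satisfies $w\le\gamma^\ell w$, where $\ell\ge1$ is its length. Then $w=0$, and again $\lambda\le0\le V_\emptyset(x)$.

*2. Lower bound.* Now put $\lambda:=V_\emptyset(x)$ and $Y:=\{y:V_\emptyset(y)\ge\lambda\}$. Let $\mu=W_k(y)$ be the minimum of $W$ over $Y\times\mathcal J$.

By Theorem 2(a) and (2), there is a path $y=y_0,\dots,y_t$ on which $c\ge\lambda$, such that $r_k(y_t)\ge\lambda$ and $y_t$ has a successor in $Y$. A shortest such path has $t<n$. The fixed-point equation gives

$$W_k(y_t)\ge m:=\lambda\wedge(1-\beta+\beta\mu),\qquad W_k(y_s)\ge\lambda\wedge\gamma W_k(y_{s+1})\quad(s<t).$$

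Since $0\le m\le\lambda\le1$, working backward along the path yields

$$\mu\ge\gamma^tm\ge m-n(1-\gamma).$$

If $m=\lambda$, then $\mu\ge\lambda-n(1-\gamma)$. Otherwise $m=1-\beta+\beta\mu$, and rearranging gives $\mu\ge1-n(1-\gamma)/(1-\beta)$. In both cases,

$$W_j(x)\ge\mu\ge\lambda-n\,\frac{1-\gamma}{1-\beta}.\qquad∎$$
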